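# Nondifferentiability and the number of Lagrange multipliers in convex semi-infinite programs with connected violation sets

Claude

*Autonomous unpublished manuscript*

Under Slater's qualification, an optimum of a convex semi-infinite program in $n$ variables has a Lagrangian saddlepoint with at most $n$ nonzero multipliers, whether or not the constraints are differentiable. We find the exact worst case when the index set lies in $\mathbb R^m$ and the active or violated indices at every infeasible point form a $(j-1)$-connected set, $j<m$. Let $e$ be the least rank of a linear map which is one-to-one on each active subdifferential. The worst case is $\lceil n/(j+1)\rceil$ if $m+e>2j$, and at most 2 otherwise. Thus, for planar index sets and path-connected violation sets, differentiable constraints need at most two multipliers, while piecewise affine ones may need $\lceil n/2\rceil$.

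*Key words:* Semi-Infinite Programming, Nondifferentiable Convex Functions, Lagrangian Saddlepoints, Slater's Qualification, Carathéodory Number, van Kampen–Flores Theorem.

## 1. Introduction

We consider the convex Semi-Infinite Programming problem (SIP)

$$\text{Inf}\ \ \psi(x)\qquad\text{s.t.}\quad f_t(x)\le 0,\ t\in T, \tag{P}$$

in which $\psi$ and the $f_t$ are finite convex functions on $\mathbb R^n$. Slater's qualification asks that $T\subset\mathbb R^m$ be compact, that $f_t(x)$ be continuous in $(t,x)$, and that some $x^0$ satisfy every constraint strictly.

López and Vercher [12] prove that, under this qualification, every optimum belongs to a saddlepoint of the Lagrangian $\psi+\sum_t\lambda_tf_t$, with $\lambda$ finitely supported. Differentiability plays no role in their theory, because each constraint can be replaced by the linear inequalities given by its subgradients. They also point to the possibility of exploiting the topology of the dependence on $t$.

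Reductions based on Helly's theorem, due to Levin [11], Ben-Tal, Rosinger and Ben-Israel [3] and Borwein [5], show that $n$ nonzero multipliers suffice. This bound is also insensitive to differentiability. At the other extreme, minimax theorems such as Sion's [18] produce a single index, but require quasi-concavity in $t$.

Hanner and Rådström [8] and Bárány and Karasev [2] lower Carathéodory's bound by assumptions on the components or the projections of a compact set. Matoušek [13] and Goaoc et al. [7] bound Helly numbers through the topology of intersections; see [15] for a survey. Applied to the constraint sets of (P), these Helly-type bounds depend on $n$.

Here we impose a condition on the *violation sets*

$$T(x):=\{t\in T\mid f_t(x)\ge0\},\qquad x\text{ infeasible},$$

namely that they be $(j-1)$-connected. For $j=1$ this says that they are path-connected, a weak unimodality of the lower-level problem. For affine constraints it is a version of Banchoff's two-piece property [1].

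We show that differentiability then becomes decisive. Measure the nondifferentiability at the optimum by the least $e$ such that some linear map $\mathbb R^n\to\mathbb R^e$ is one-to-one on each active subdifferential. For $0\le j<m$, under Slater's qualification, the largest number of multipliers that can be needed when this measure is at most $e$ is

$$\Big\lceil \frac n{j+1}\Big\rceil\ \text{ if } m+e\ge 2j+1,\qquad\quad \min\Big\{2,\Big\lceil \frac n{j+1}\Big\rceil\Big\}\ \text{ if } m+e\le 2j. \tag{1}$$

The linearization of [12] replaces an index $t$ by the pairs $(t,u)$, with $u$ a subgradient. At the optimum this adds at most $e$ coordinates to the index. Formula (1) shows that each of them counts as much as a coordinate of $T$.

Section 2 fixes the notation and localizes the violation sets. Section 3 constructs the extremal problems, and Section 4 proves the matching upper bounds. Section 5 treats weaker hypotheses. In particular, for differentiable constraints, a bound on the first $\lceil m/2\rceil$ Betti numbers of the violation sets bounds the number of multipliers independently of $n$. For nondifferentiable constraints, none of the first $m$ Betti numbers can be left uncontrolled.

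## 2. Notation and preliminary results

Throughout, (P) satisfies Slater's qualification, $S$ is its feasible set and $\bar x$ is an optimum. We write $u'y$ for the scalar product, $K\{C\}$ for the convex cone generated by $C$, and $[s]:=\{1,\dots,s\}$. Since $\bar x\in S$, the set $T(\bar x)$ consists of the active indices. Put

$$B:=\bigcup_{t\in T(\bar x)}\partial f_t(\bar x),\qquad L:=\operatorname{span}B,\qquad d:=\dim L.$$

A space is $(j-1)$-connected if it is nonempty and every continuous map into it from a sphere of dimension at most $j-1$ extends to the ball.

**Definition 2.1.** (P) satisfies condition $(C_j)$ if $T(x)$ is $(j-1)$-connected for every $x\notin S$.

**Definition 2.2.** We denote by $\nu(\bar x)$ the least number of nonzero multipliers in a Lagrangian saddlepoint $(\bar x,\bar\lambda)$. We denote by $e(\bar x)$ the least $e$ for which some linear map $R:\mathbb R^n\to\mathbb R^e$ is one-to-one on each set $\partial f_t(\bar x)$, $t\in T(\bar x)$.

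Condition $(C_0)$ always holds. We have $e(\bar x)=0$ exactly when the active constraints are differentiable at $\bar x$. If each active subdifferential is parallel to one of finitely many subspaces of dimension at most $e$, a generic $R$ shows that $e(\bar x)\le e$.

We shall use the following known facts.

**Lemma 2.3** (Lemmas 3.1, 3.4 and Theorem 3.8 in [12], with their proofs). *The set $B$ is compact and $\nu(\bar x)$ is finite. Moreover, $\nu(\bar x)$ is the least number $q$ of active indices $t_1,\dots,t_q$ such that*
$$-\bar u\in K\{\partial f_{t_1}(\bar x)\cup\dots\cup\partial f_{t_q}(\bar x)\}\quad\text{for some }\bar u\in\partial\psi(\bar x).$$

Let $z$ be the orthogonal projection of $\bar x-x^0$ on $L$. The subgradient inequality gives

$$u'z>0\quad\text{for all }u\in B. \tag{2}$$

Hence every compact subset of $B$ generates a closed pointed cone.

The join $Y_1*\dots*Y_q$ of compact spaces consists of the formal convex combinations $\lambda_1t_1\oplus\dots\oplus\lambda_qt_q$ with $t_i\in Y_i$.

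**Lemma 2.4** (in [14]). *The join of $q$ compact $(j-1)$-connected metric spaces is $(q(j+1)-2)$-connected.*

**Lemma 2.5.** *Let $Q$ be a finite simplicial complex of dimension at most $k$. To each simplex $\sigma$ assign a $(k-1)$-connected subspace $J_\sigma$ of a space $J$, with $J_\sigma\subset J_\tau$ for $\sigma\subset\tau$. Then there is a continuous $\Phi:Q\to J$ with $\Phi(\sigma)\subset J_\sigma$ for all $\sigma$.*

*If $Q$ is a centrally symmetric triangulated sphere and $\iota$ is a continuous involution of $J$ with $J_{-\sigma}=\iota(J_\sigma)$, we may also require $\Phi(-y)=\iota\Phi(y)$.*

**Proof.** Extend over the simplices in order of increasing dimension. In the symmetric case, extend over one simplex of each opposite pair and use $\iota$ for the other. □

We now relate the violation sets to the subgradients at $\bar x$. For $y\in\mathbb R^n$ let

$$A(y):=\{t\in T(\bar x)\mid u'y\ge0\text{ for some }u\in\partial f_t(\bar x)\}.$$

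Call $y$ *outward* if $u'y>0$ for some $u\in B$. Write $y\prec\hat y$ if every $u\in B$ with $u'y\ge0$ satisfies $u'\hat y>0$.

**Lemma 2.6.** (i) *The set $\Gamma:=\{(y,t)\mid t\in A(y)\}$ is closed.*

(ii) *Let $(y_p)$ be outward vectors indexed by a finite partially ordered set, with $y_p\prec y_{\hat p}$ for $p<\hat p$, and let $\delta>0$. Then there are points $x_p\notin S$ such that each $T_p:=T(x_p)$ lies within distance $\delta$ of $A(y_p)$, and $T_p\subset T_{\hat p}$ for $p<\hat p$.*

**Proof.** Since $f_t$ is convex and $f_t(\bar x)\le0$, the compact sets $T(\bar x+\varepsilon y)$ decrease as $\varepsilon\downarrow0$. An index belongs to all of them exactly when it is active and the directional derivative of $f_t$ at $\bar x$ along $y$ is nonnegative. Thus

$$A(y)=\bigcap_{\varepsilon>0}T(\bar x+\varepsilon y), \tag{3}$$

and (i) follows by continuity.

For (ii), take $x_p=\bar x+\varepsilon_py_p$, which is infeasible because $y_p$ is outward. Choose the $\varepsilon_p>0$ from the maximal elements downwards. If $p<\hat p$, the subgradient inequality gives $f_t(x_{\hat p})>0$ on $A(y_p)$, so $T_{\hat p}$ is a neighbourhood of $A(y_p)$ in $T$. By (3) and compactness, every sufficiently small $\varepsilon_p$ has the required properties. □

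## 3. Problems which need many multipliers

Let $\Delta$ be a finite simplicial complex in $\mathbb R^m$ whose vertices $v$ carry nonempty labels $\Lambda(v)\subset[n]$. Let $N$ be the union of the labels. For $W\subset N$, denote by $\Delta_W$ the full subcomplex spanned by the vertices whose label meets $W$. For $t\in\Delta$ with barycentric coordinates $(t_v)$, put

$$f_t(x):=\sum_v t_v\max_{i\in\Lambda(v)}x_i. \tag{4}$$

**Lemma 3.1.** *The family (4) extends to a cube $T\supset\Delta$ in $\mathbb R^m$ so that, with $\psi(x)=-\sum_{i\in N}x_i$, Slater's qualification holds, $\bar x=0_n$ is optimal, and:*

(a) *each $f_t$ is convex and piecewise affine, and is affine if all the labels are singletons;*

(b) *$T(\bar x)=\Delta$, and $\nu(\bar x)$ is at least the smallest number of simplices whose labels together cover $N$;*

(c) *for each $x\notin S$, the set $T(x)$ is homotopy equivalent to $\Delta_W$ for some nonempty $W\subset N$.*

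**Proof.** Take a cube containing $\Delta$ in its interior, and triangulate it so that a subdivision of $\Delta$ is a full subcomplex. Put $f_v\equiv-1$ at the vertices outside $\Delta$ and interpolate affinely in $t$. Each new constraint has the form $\theta f_{\hat t}-(1-\theta)$, with $\hat t\in\Delta$ and $0\le\theta<1$.

This proves (a) and shows that $S=\{x\mid x_i\le0,\ i\in N\}$ and $T(0_n)=\Delta$. The origin is optimal and $(-1,\dots,-1)$ is a Slater point. For $t\in\Delta$, the subgradients of $f_t$ are supported in the union of the labels of a simplex containing $t$. Hence (b) follows from Lemma 2.3.

For (c) we use the following observation. If a function is affine on each simplex of a complex, then the set where it is nonnegative deformation retracts onto the full subcomplex spanned by the vertices where it is nonnegative. Indeed, move each point along the segment to the point obtained by deleting the weights of the other vertices and renormalizing.

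Apply this to $t\mapsto f_t(x)$ on the cube and on the subdivision of $\Delta$. The same subcomplex results, so $T(x)$ is homotopy equivalent to $T(x)\cap\Delta$. Applying it to the original triangulation of $\Delta$ retracts $T(x)\cap\Delta$ onto $\Delta_W$, where $W=\{i\in N\mid x_i\ge0\}\ne\emptyset$. □

The simplest nondifferentiable case of the next construction consists of $n$ lines in general position in the plane. The $i$th line carries the constraint $x_i\le0$, which changes continuously into $\max\{x_i,x_k\}\le 0$ at its crossing with the $k$th line.

**Theorem 3.2.** *Let $n\ge1$, $0\le e\le j$ and $m\ge 2j+1-e$. There is a convex SIP in $\mathbb R^n$, indexed by a cube in $\mathbb R^m$ and satisfying Slater's qualification, such that:*

(i) *the constraints are piecewise affine, and affine if $e=0$;*

(ii) *for every $x\notin S$, the set $T(x)$ is contractible or homotopy equivalent to a wedge of $j$-spheres, so that $(C_j)$ holds;*

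(iii) *at the optimum $\bar x=0_n$ we have $e(\bar x)\le e$ and $\nu(\bar x)\ge\lceil n/(j+1)\rceil$.*

**Proof.** Choose hyperplanes $H_1,\dots,H_n$ in $\mathbb R^{e+1}$ such that any $e+1$ or fewer of them meet and no $e+2$ do. Let $C$ be a cube whose interior meets all their nonempty intersections. The hyperplanes cut $C$ into a polytopal complex, and each set

$$Z_W:=C\cap\bigcup_{i\in W}H_i$$

is a subcomplex. After barycentric subdivision it is a full subcomplex. Label each vertex $v$ of $Z_{[n]}$ by $\Lambda(v)=\{i\mid v\in H_i\}$. The labels on any one simplex are nested and have at most $e+1$ elements.

Let $\Delta$ be the join of $Z_{[n]}$ with $j-e$ copies of an $n$-point set, whose points are labelled $\{1\},\dots,\{n\}$. The join of a polyhedron in $\mathbb R^a$ with a finite subset of a line can be realized in $\mathbb R^{a+2}$, using skew affine subspaces. So $\Delta$ lies in a space of dimension $e+1+2(j-e)\le m$. Apply Lemma 3.1, which gives (i).

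For nonempty $W$, the complex $\Delta_W$ is the join of $Z_W$ with $j-e$ copies of a $|W|$-point set. By the nerve theorem, $Z_W$ is homotopy equivalent to the $e$-skeleton of the simplex with vertex set $W$. This skeleton is contractible or homotopy equivalent to a wedge of $e$-spheres. Up to homotopy, joining with a finite set produces a cone or a wedge of suspensions. This proves (ii).

The labels on a simplex of $\Delta$ contain at most $(e+1)+(j-e)=j+1$ elements in all, so $\nu(\bar x)\ge n/(j+1)$. Finally, the nonlinear terms in (4) have nested labels. Hence $\partial f_t(\bar x)$ is parallel to the span of the differences of at most $e+1$ unit vectors. There are finitely many such subspaces, each of dimension at most $e$, so $e(\bar x)\le e$. □

**Example 3.3.** Let $n\ge j+2$ and $m\ge j+1$. Take for $\Delta$ the boundary of a $(j+1)$-simplex, with labels $\{1\},\dots,\{j+2\}$. Each $\Delta_W$ is a simplex or a $j$-sphere. Lemma 3.1 gives a problem with affine constraints which satisfies $(C_j)$ and has $\nu(\bar x)\ge2$.

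## 4. Upper bounds; the exact number of multipliers

We first show that Theorem 3.2 is best possible. The use of joins follows Schwarz's estimate of the genus of a fibre space [17]. Fibrewise joins are applied to Carathéodory-type problems in [2].

**Theorem 4.1.** *If $(C_j)$ holds, then $\nu(\bar x)\le\lceil d/(j+1)\rceil$.*

**Proof.** Put $q=\lceil d/(j+1)\rceil$ and suppose $\nu(\bar x)>q$. By Lemma 2.3 there is a nonzero $c\in K\{B\}$ with $-c\in\partial\psi(\bar x)$. The affine space

$$X:=\{y\in L\mid c'y=1\}$$

has dimension $d-1$, and all its points are outward. Let $D\subset\mathbb R^m$ be a cube containing $T$.

For each $(t_1,\dots,t_q)\in D^q$ there is $y\in X$ with $t_i\notin A(y)$ for all $i$. Indeed, the subdifferentials of the active $t_i$ generate a closed cone which does not contain $c$. So some $w\in L$ satisfies $c'w>0$ and is nonpositive on that cone. By (2), a positive multiple of $w-\theta z$, with $\theta>0$ small, is a suitable $y$.

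For a given tuple the suitable $y$ form a convex set, and each of them remains suitable for nearby tuples, since $A(y)$ is closed. A partition of unity therefore yields a continuous $g:D^q\to X$ with $(g(t_1,\dots,t_q),t_i)\notin\Gamma$ for all $i$. By compactness there is $\alpha>0$ such that

$$\operatorname{dist}\big((g(t_1,\dots,t_q),t_i),\Gamma\big)\ge\alpha\quad\text{on }D^q,\text{ for all }i. \tag{5}$$

Let $Q\subset X$ be a simplex containing $g(D^q)$. Given $\eta>0$, triangulate $Q$ so finely that

$$|u'(y-\hat y)|<\eta\,u'z\quad\text{whenever }u\in B\text{ and }y,\hat y\text{ lie in one simplex}. \tag{6}$$

For a simplex $\sigma$ with barycentre $b_\sigma$, put $y_\sigma=b_\sigma+\eta(\dim\sigma)z$. These vectors are outward, and (6) gives $y_\sigma\prec y_\tau$ for $\sigma\subsetneq\tau$. Let $T_\sigma$ be the sets given by Lemma 2.6. Taking $\eta$, the mesh and $\delta$ small enough, we obtain

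$$\operatorname{dist}((y,t),\Gamma)<\alpha\quad\text{for }y\in\sigma,\ t\in T_\sigma. \tag{7}$$

Since $\dim Q\le q(j+1)-1$, Lemmas 2.4 and 2.5 provide a continuous map

$$\Phi(y)=\lambda_1(y)t_1(y)\oplus\dots\oplus\lambda_q(y)t_q(y)$$

which sends each $\sigma$ into the $q$-fold join of $T_\sigma$. The closed sets $Q_i=\{y\mid\lambda_i(y)\ge1/q\}$ cover $Q$, and $t_i(\cdot)$ is continuous on $Q_i$. By Tietze's theorem its restriction to $Q_i$ extends to a continuous map $\varphi_i:Q\to D$.

Brouwer's theorem gives $y\in Q$ with $y=g(\varphi_1(y),\dots,\varphi_q(y))$. Choose $i$ and $\sigma$ with $y\in Q_i\cap\sigma$. Then $\varphi_i(y)\in T_\sigma$, and (7) contradicts (5). □

The next result bounds $d$ itself. Its prototype is a theorem of van der Holst, Laurent and Schrijver [9]: on a planar graph, a linear space of functions whose nonzero members have nonempty connected positive support has dimension at most three. See [10] for a topological approach to such graph parameters. The test map below is the usual one for deleted joins, as in [16].

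**Theorem 4.2.** *If $(C_j)$ holds and $m+e(\bar x)\le2j$, then $d\le m+e(\bar x)+2$.*

**Proof.** Put $k=m+e(\bar x)$, let $R$ be as in Definition 2.2, and suppose $d\ge k+3$. Take $c$ in the relative interior of $K\{B\}$. Every nonzero $y\in L$ with $c'y=0$ is outward. Otherwise $y$ would be nonpositive on $K\{B\}$ and zero at a relative interior point, hence orthogonal to $L$.

Let $Q$ be the boundary of a cross-polytope centred at the origin in a $(k+2)$-dimensional subspace of $\{y\in L\mid c'y=0\}$. It is a sphere of dimension $k+1$. The outward vectors form an open set, so we can fix $\eta>0$ such that $y-\theta z$ is outward for all $y\in Q$ and $0\le\theta\le(k+3)\eta$.

Consider the compact set

$$\Omega:=\{(y,t,u)\mid y\in Q,\ t\in T(\bar x),\ u\in\partial f_t(\bar x),\ u'y\ge\eta\,u'z\}.$$

If $(y,t,u)$ and $(-y,t,\hat u)$ both lie in $\Omega$, then $u\ne\hat u$ by (2), and so $Ru\neq R\hat u$. By compactness there is $\alpha>0$ such that

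$$Ru\ne R\hat u\quad\text{whenever }(y,t,u)\text{ and }(-y,t,\hat u)\text{ are at distance less than }\alpha\text{ from }\Omega. \tag{8}$$

Let $\Omega_0$ be the projection of $\Omega$ on $Q\times T$. Then $\Omega$ is the graph of an upper semicontinuous map on $\Omega_0$ with nonempty convex values. By Cellina's theorem [6], such a map admits continuous functions whose graphs lie in any prescribed neighbourhood of its graph. Together with Tietze's theorem, this gives a continuous $\omega:Q\times T\to\mathbb R^n$ such that the open set

$$U:=\{(y,t)\in Q\times T\mid \operatorname{dist}((y,t,\omega(y,t)),\Omega)<\alpha\}$$

contains $\Omega_0$.

Choose a centrally symmetric triangulation of $Q$ satisfying (6), and put

$$y_\sigma:=b_\sigma-\eta(k+3-\dim\sigma)z.$$

These vectors are outward, and $y_\sigma\prec y_\tau$ for $\sigma\subsetneq\tau$. Since $k+3-\dim\sigma\ge2$, (6) also gives $\sigma\times A(y_\sigma)\subset\Omega_0$. Lemma 2.6, with $\delta$ small, therefore provides nested violation sets $T_\sigma$ with $\sigma\times T_\sigma\subset U$.

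The joins $T_\sigma*T_{-\sigma}$ are $2j$-connected, and $\dim Q\le2j+1$. By Lemma 2.5 there is a continuous $\Phi:Q\to T*T$, sending $\sigma$ into $T_\sigma*T_{-\sigma}$, such that

$$\Phi(y)=\lambda t\oplus(1-\lambda)\hat t\quad\text{implies}\quad\Phi(-y)=(1-\lambda)\hat t\oplus\lambda t.$$

With this notation, define

$$G(y):=\lambda\big(1,\ t,\ R\omega(y,t)\big)-(1-\lambda)\big(1,\ \hat t,\ R\omega(-y,\hat t)\big)\in\mathbb R^{k+1}.$$

The map $G$ is continuous and odd, so it vanishes at some $y$ by the Borsuk–Ulam theorem. There $\lambda=\frac12$, $t=\hat t$ and $R\omega(y,t)=R\omega(-y,t)$. But $(y,t)$ and $(-y,t)$ both lie in $U$, which contradicts (8). □

Our main result now follows.

**Theorem 4.3.** *Let $n\ge1$, $0\le j<m$ and $e\ge0$. Consider all convex SIPs in $\mathbb R^n$ with $T\subset\mathbb R^m$ which satisfy Slater's qualification and $(C_j)$, and all their optima with $e(\bar x)\le e$. The maximum of $\nu(\bar x)$ is given by (1). It is attained with $T$ a cube, a linear objective and piecewise affine constraints.*

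**Proof.** Theorem 4.1 gives $\nu(\bar x)\le\lceil n/(j+1)\rceil$ in all cases.

Suppose $m+e\ge2j+1$, and put $e_0=\max\{0,2j+1-m\}$. Then $e_0\le e$, and $e_0\le j$ because $j<m$. Theorem 3.2, applied with $e_0$, attains the bound.

Suppose $m+e\le2j$. Theorem 4.2 gives $d\le2j+2$, so $\nu(\bar x)\le2$ by Theorem 4.1. For $n\ge j+2$ this value is attained by Example 3.3. For $n\le j+1$ the value 1 is attained by $\psi(x)=-x_1$ and $f_t(x)=x_1$ for all $t$ in a cube. □

**Corollary 4.3.1.** *Assume Slater's qualification, with $T\subset\mathbb R^2$ and $T(x)$ path-connected for all $x\notin S$. If the active constraints are differentiable at $\bar x$, two multipliers suffice. In general $\lceil n/2\rceil$ suffice, and this many can be necessary even when every active subdifferential is a point or a segment.*

**Remark.** Let $T$ be a compact planar set and let $F(t,x)$ be continuous, and convex and differentiable in $x$. Suppose that the nonempty sets $\{t\mid F(t,x)\ge v\}$ are path-connected and that $\min_x\max_tF(t,x)$ is attained. Applying the corollary to the minimization of $v$ subject to $F(t,x)\le v$ shows that the maximizing player has an optimal mixed strategy supported on at most two points.

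## 5. Weaker hypotheses on the subdifferentials and the violation sets

Bounds independent of $n$ survive when only the dimension of each subdifferential is controlled, or when connectedness is replaced by a bound on Betti numbers. Both results rest on the following lemma.

**Lemma 5.1.** *Let $r\ge2$ and $s\ge1$. Suppose that $\nu(\bar x)\ge s$ and that $\dim\partial f_t(\bar x)\le r-2$ for every active $t$. Then there are violation sets $T_I=T(x_I)$, with $x_I\notin S$ and $\emptyset\ne I\subset[s]$, such that $T_I\subset T_J$ for $I\subset J$, and*
$$T_{I_1}\cap\dots\cap T_{I_r}=\emptyset\quad\text{whenever }I_1,\dots,I_r\text{ are pairwise disjoint}.$$

**Proof.** Call a chain $C_1\supsetneq\dots\supsetneq C_l\neq\emptyset$ of compact subsets of $B$ a *flag* if, for each $i<l$, there is $w_i$ such that $u'w_i\ge0$ on $C_i$ and $C_{i+1}=\{u\in C_i\mid u'w_i=0\}$. Let $\ell(C)$ be the greatest length of a flag starting at $C$. It is finite, because the dimension of the span drops at each step.

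Every $c\in K\{C\}$ is a nonnegative combination of at most $\ell(C)$ elements of $C$. To see this, pick $u\in C$ and subtract from $c$ the largest multiple of $u$ which leaves a remainder in the closed pointed cone $K\{C\}$. If the remainder is nonzero, it lies on the relative boundary. A proper supporting hyperplane then places it in $K\{C_2\}$ for some flag $C\supsetneq C_2$, and induction on $\ell$ applies.

By Lemma 2.3 we obtain $\ell(B)\ge s$. Fix a flag $B=B_1\supsetneq\dots\supsetneq B_s$, with vectors $w_1,\dots,w_{s-1}$. Put $w_s=z$ and $B_{s+1}=\emptyset$, and choose $u_i\in B_i\setminus B_{i+1}$. Let $\eta=1/(3rs)$.

For $k=s,s-1,\dots,1$ we choose $M_k>0$ so that the functions $h_i(u)=M_iu'w_i$ and $\Sigma_k=h_k+\dots+h_s$ satisfy

$$\Sigma_k>0\ \text{ and }\ h_i>-\eta\Sigma_k\ \ (i\ge k)\ \text{ on }B_k,\qquad h_k(u_k)>(1-\eta)\Sigma_k(u_k). \tag{9}$$

For $k=s$ take $M_s=1$. Suppose (9) holds for $k+1$. Its inequalities on $B_{k+1}$ persist on a relatively open neighbourhood $V$ of $B_{k+1}$ in $B_k$. Since $h_k\ge0$ on $B_k$, the corresponding inequalities for $k$ hold on $V$ whatever $M_k$ is. On the compact set $B_k\setminus V$, and at $u_k$, the function $u'w_k$ is positive. So (9) holds for all large $M_k$.

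On $B$ define $\pi_i=h_i/\Sigma_1$ and $\pi_I=\sum_{i\in I}\pi_i$. Then $\sum_i\pi_i=1$ and $\pi_i>-\eta$. Also $\pi_i(u_i)>1-\eta$, because $h_k(u_i)=0$ for $k<i$. Define $y_I$ by

$$u'y_I=\sum_{i\in I}h_i(u)-(1-2\eta|I|)\Sigma_1(u).$$

For $u\in B$, the inequality $u'y_I\ge0$ means $\pi_I(u)\ge1-2\eta|I|$. If $i\in I$ then $\pi_I(u_i)>1-\eta|I|$, so $y_I$ is outward. If $I\subsetneq J$ then $\pi_J>\pi_I-\eta|J\setminus I|$, so $y_I\prec y_J$.

Let $I_1,\dots,I_r$ be pairwise disjoint, and suppose that some $t$ lies in all the sets $A(y_{I_k})$. Choose $v_k\in\partial f_t(\bar x)$ with $\pi_{I_k}(v_k)\ge1-2\eta s>1-1/r$. Since the $\pi_i$ exceed $-\eta$ and sum to 1, we have

$$|\pi_{I_l}(v_k)|\le3\eta s=1/r\quad\text{for }l\ne k.$$

The matrix $(\pi_{I_l}(v_k))_{k,l}$ is therefore strictly diagonally dominant. Its rows are positive multiples of the images of the $v_k$ under one linear map, so $v_1,\dots,v_r$ are linearly independent. This contradicts $\dim\partial f_t(\bar x)\le r-2$.

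Thus the compact sets $A(y_{I_k})$ have empty intersection, and so do their $\delta$-neighbourhoods for small $\delta$. Lemma 2.6 completes the proof. □

We recall the generalized van Kampen–Flores theorem of Sarkaria [16] and Volovikov [19], in the form given in [4]. If $r$ is a prime power and $(r-1)m\le rj$, then every continuous map from the simplex of dimension $(r-1)(m+2)$ to $\mathbb R^m$ sends some $r$ pairwise disjoint faces of dimension at most $j$ to sets with a common point.

**Theorem 5.2.** *Let $r$ be a prime power with $(r-1)m\le rj$. If $(C_j)$ holds and $\dim\partial f_t(\bar x)\le r-2$ for every active $t$, then $\nu(\bar x)\le(r-1)(m+2)$.*

**Proof.** Otherwise apply Lemma 5.1 with $s=(r-1)(m+2)+1$. By Lemma 2.5, the $j$-skeleton of the simplex on $[s]$ can be mapped to $T$ with each face $I$ going into $T_I$. Extend this to a map of the whole simplex into $\mathbb R^m$. No $r$ pairwise disjoint faces of dimension at most $j$ have images with a common point, contrary to the theorem just recalled. □

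**Remark.** The restriction on the subdifferentials is sharp for $r=2$, $m=2j$, and also for $r=m=j+1$ with $m$ a prime power. In both cases Theorem 3.2 gives unbounded $\nu(\bar x)$ with subdifferentials of dimension at most $r-1$. We do not know whether it is sharp in general. For instance, we cannot decide whether $\nu(\bar x)$ is bounded for $m=5$, $j=3$ and one-dimensional subdifferentials whose direction varies with $t$.

For the last theorem we use reduced singular homology $\tilde H_i$ with coefficients in $\mathbb Z_2$. The next lemma is the Ramsey construction of Goaoc et al. [7]. We include its proof because our sets form only an increasing family, not a family of intersections.

**Lemma 5.3.** *For all $j,b\ge0$ and $N\ge1$ there is an integer $s=s(j,b,N)$ with the following property. Let $Y_I$, $\emptyset\neq I\subset[s]$, be nonempty subspaces of a topological space, increasing with $I$, such that $\dim\tilde H_i(Y_I)\le b$ for $i<j$. Then there are pairwise disjoint nonempty sets $E_1,\dots,E_N\subset[s]$ and a chain map $\gamma$ from the $j$-skeleton of the simplex on $[N]$ to singular chains, sending vertices to points, such that $\gamma(\sigma)$ is supported in $Y_{E(\sigma)}$, where $E(\sigma):=\bigcup_{v\in\sigma}E_v$.*

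**Proof.** For $j=0$ take $s=N$. To pass from $j$ to $j+1$, start with sets $E_v$ and a map $\gamma$ for the $j$-skeleton of a simplex on $[\hat N]$. The number $\hat N$ will be large, depending only on $j$, $b$ and $N$.

Put $k=2^{j+2}-1$. Call a $k$-set $P\subset W\subset[\hat N]$ *homogeneous in $W$* if the cycles $\gamma(\partial\tau)$, for $\tau\subset P$ with $|\tau|=j+2$, all have the same class in $\tilde H_j(Y_{E(W)})$. This group has at most $2^b$ elements. By Ramsey's theorem there is $\rho$ such that every $\rho$-set $W$ contains a $k$-set homogeneous in $W$. Colour $W$ by the positions which one such $k$-set occupies in the increasing enumeration of $W$. For large $\hat N$, Ramsey's theorem gives a set $M\subset[\hat N]$, of any prescribed size, all of whose $\rho$-subsets have the same colour.

Choose distinct elements $\beta(\sigma)\in M$, one for each nonempty $\sigma\subset[N]$, leaving at least $\rho2^N$ elements of $M$ in each gap, including the two ends. For $|\sigma|=j+2$, the set $P_\sigma=\{\beta(\tau)\mid\emptyset\ne\tau\subset\sigma\}$ has $k$ elements. Complete it to a $\rho$-set $W_\sigma\subset M$ in which it occupies the distinguished positions, using elements of the gaps and using none twice. Then $P_\sigma$ is homogeneous in $W_\sigma$.

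Let $\operatorname{sd}$ be the barycentric subdivision chain map, with $\beta(\sigma)$ as the barycentre of $\sigma$. Put $\hat\gamma=\gamma\circ\operatorname{sd}$ on the $j$-skeleton. For $|\sigma|=j+2$, the cycle $\hat\gamma(\partial\sigma)=\gamma(\partial\operatorname{sd}\sigma)$ is a sum of $(j+2)!$ cycles which are homologous in $Y_{E(W_\sigma)}$. As $(j+2)!$ is even, it bounds a chain there, which we take as $\hat\gamma(\sigma)$.

Finally, let $\hat E_v$ be the union, over all $\sigma$ with $\min\sigma=v$, of the sets $E_{\beta(\sigma)}$ and, when $|\sigma|=j+2$, of the sets $E(W_\sigma\setminus P_\sigma)$. The $\hat E_v$ are nonempty and pairwise disjoint, and $\hat\gamma(\sigma)$ is supported in $Y_{\hat E(\sigma)}$. □

**Theorem 5.4.** *For all $b\ge0$ and $m\ge1$ there is a number $h(b,m)$ with the following property. Assume Slater's qualification with $T\subset\mathbb R^m$, and let the active constraints be differentiable at $\bar x$. If*
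$$\dim\tilde H_i(T(x))\le b\qquad\text{for all }x\notin S\text{ and }0\le i<\lceil m/2\rceil,$$
*then $\nu(\bar x)\le h(b,m)$, whatever the number of variables.*

*On the other hand, $\nu(\bar x)$ is unbounded over Slater problems whose violation sets have reduced homology only in one prescribed degree $i$. This holds with affine constraints for each $i<\lceil m/2\rceil$, and with piecewise affine constraints for each $i<m$.*

**Proof.** Put $j=\lceil m/2\rceil$ and $h(b,m)=s(j,b,2j+3)$. Suppose $\nu(\bar x)\ge h(b,m)$. Apply Lemma 5.1 with $r=2$, and then Lemma 5.3 with $Y_I=T_I$. We obtain a chain map from the $j$-skeleton of the $(2j+2)$-simplex to the singular chains of $\mathbb R^{2j}\supset\mathbb R^m$. It sends vertices to points, and disjoint faces to chains with disjoint supports. The homological van Kampen–Flores theorem (Corollary 13 in the arXiv version of [7]) states that no such chain map exists.

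For the second assertion apply Theorem 3.2 with $j=i$ and let $n$ grow. Take $e=0$ if $i<\lceil m/2\rceil$, and $e=i$ otherwise. □
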